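# Size thresholds for equivalent Gaussian mixtures in generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent outputs of a generative network, with $n$ proportional to $p$. Call a Gaussian mixture with bounded second moments an *equivalent* of the data if it reproduces the asymptotic training error of every generalized linear model with a Lipschitz loss and bounded, delocalized weights. Dandi, Stephan, Krzakala, Loureiro and Zdeborová showed that finitely many components suffice under a conditional one-dimensional central limit theorem. We find the number $K_p$ of components needed for two basic generators that violate this hypothesis.

For $x=U\sigma(z)$, with $z$ standard Gaussian, $\sigma$ Lipschitz and centered, and $U$ orthogonal and delocalized, there are exactly three regimes. One component suffices if the neurons are Gaussian. If they are non-Gaussian scale mixtures of Gaussians, an equivalent exists if and only if $K_p/\log p\to\infty$. In all other cases it exists if and only if $K_p/p\to\infty$. With high probability, the last threshold also holds for $\tanh$ random features with square Gaussian weight matrices at every fixed depth $d\ge2$, although one Gaussian suffices at depth one. The lower bounds allow arbitrary component means and covariances, and their dependence on the accuracy is optimal up to logarithms.

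## 1 Introduction

Gaussian mixtures are among the few data models for which high-dimensional learning curves can be computed exactly. Dandi et al. [1] gave these computations a wide scope. If the projections of each cluster of the data are asymptotically Gaussian, then the clusters can be replaced by Gaussians without changing the training error of any generalized linear model. One mixture serves all losses, regularizers and teachers.

That paper stresses that the mixture is *finite*, whereas approximating the density would take a diverging number of components. It verifies its hypothesis for one layer of random features, and argues informally that the picture extends to deep generators.

The hypothesis is now known to fail in some models, and the moment-matched mixture then gives wrong predictions [2, 3]. This leaves an obvious remedy untouched: use more components, and choose their parameters freely. We determine what that remedy costs. The **main results**, all for the delocalized constraint set of [1], are the following.

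- **A linear lower bound.** Suppose the data are sub-Gaussian and their projections along $p$ well-spread directions stay away from Gaussian scale mixtures. Then matching all projections to a small accuracy $\varepsilon\ge p^{-O(1)}$ takes at least a constant times $p/(\varepsilon^2\log(1/\varepsilon))$ Gaussians. Since $O(p/\varepsilon^2)$ point masses suffice, Gaussians with full covariance matrices do essentially no better than stored samples (Theorem 3).
- **A trichotomy.** For one layer of independent neurons followed by a delocalized rotation, the number of components at fixed small accuracy has order $1$, $\log p$ or $p$. The law of a single neuron decides which (Theorem 5).
- **A boundary in depth.** Random features of depth at least two, with a bounded, odd, monotone and Lipschitz activation, fall in the linear regime. If the component means are bounded, as in [1], no number of components suffices (Theorem 6).
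- **The cost of the hypothesis.** For these non-Gaussian generators, restoring the central limit theorem by splitting the data into finer clusters takes $e^{\Omega(p)}$ clusters (Proposition 7).

**Related work —** Gaussian equivalence for one layer of random features is established in [4, 5, 6]. For deep random features it is proved in regression settings in [7, 8], and for Gram matrices of Lipschitz-generated data in [9].

The closest work is that of Mai and Liao [2], who show that the moment-matched mixture fails for linear factor models with non-Gaussian informative factors. The papers [3, 10] characterize convex estimators on concentrated non-Gaussian data, and [10] reports an experiment in which ten Gaussians per class leave a visible error. Wen et al. [11] repair Gaussian equivalence in the quadratic scaling by conditioning on the directions used by the target. These works treat one learning problem at a time. We know of no earlier lower bound on the size of an equivalent that grows with $p$ and holds against all Gaussian mixtures.

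Ma, Wu and Yang [12] study the best approximation of densities by finite location mixtures, which is a much stronger requirement than ours. That measures of small support can fool a restricted class of tests was emphasized by Arora et al. [13]. For projections, Boedihardjo [14] found the sharp rate achieved by i.i.d. samples. His result is our linear upper bound, and Theorem 3 shows that, under our assumptions, no other choice of components improves on it by more than a logarithm.

## 2 Setting and motivation

Fix $\eta\in(0,1/2)$ and let $p\ge2$. As in the random features theorem of [1], weights are constrained to

$$\mathcal S_p=\{\theta\in\mathbb R^p:\|\theta\|_{\mathcal S}\le1\},\qquad \|\theta\|_{\mathcal S}=\max\big(\|\theta\|_2,\ p^{\eta}\|\theta\|_\infty\big).$$

This constraint prevents a predictor from reading off a single feature, which would break universality for a trivial reason.

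A *task* consists of an integer $k$, a ratio $\alpha>0$, a Lipschitz loss $\ell:\mathbb R^{k+1}\to[0,\infty)$, a Lipschitz link $\tau:\mathbb R^{k+1}\to\mathbb R$ and a sub-Gaussian noise law. It also specifies teachers $\Theta_\star\in\mathcal S_p^k$ and regularizers $r$. These two may depend on $p$, but the Lipschitz constant of $r$ on $\mathcal S_p^k$ stays bounded.

Given $n=\lceil\alpha p\rceil$ independent samples $x_i\sim P$ and independent noises $\zeta_i$, the training error is

$$\widehat{\mathcal R}^\star_n(P)=\min_{\Theta\in\mathcal S_p^k}\widehat{\mathcal R}_n(\Theta),\qquad \widehat{\mathcal R}_n(\Theta)=\frac1n\sum_{i=1}^n\ell(\Theta^\top x_i,y_i)+r(\Theta),\qquad y_i=\tau(\Theta_\star^\top x_i,\zeta_i).$$

This is the setting of [1] with one class. A *$K$-component Gaussian mixture* is a law $Q=\sum_{c\le K}\rho_c\,\mathcal N(\mu_c,\Sigma_c)$. Singular covariances are allowed, and the labels do not see the index $c$.

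**Generators of interest —** Let $z\sim\mathcal N(0,I_p)$ and $G\sim\mathcal N(0,1)$. Activations act entrywise.

1. *Factor generator.* Let $x=U\sigma(z)$, where $\sigma$ is Lipschitz, $\mathbb E\sigma(G)=0$, and $U$ is orthogonal with $\max_{i,j}|U_{ij}|\le p^{-\eta}$. A Haar matrix qualifies with high probability. This is a one-class linear factor model in the sense of [2].
2. *Deep random features.* Let $x=\sigma(F_d\cdots\sigma(F_1z)\cdots)$, where the $F_t\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1/p)$ entries. The activation is odd, bounded, Lipschitz, nondecreasing and not identically zero, for instance $\tanh$. The data law $P$ is the law of $x$ given the weights.

**Equivalent mixtures —** A sequence of laws on $\mathbb R^p$ has *bounded second moments* if $\sup_p\|\mathbb E xx^\top\|_{\rm op}<\infty$.

**Definition 1.** A sequence of Gaussian mixtures $Q_p$ with bounded second moments is an *equivalent* of $P_p$ if, for every task,

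$$\mathbb E\widehat{\mathcal R}^\star_n(P_p)-\mathbb E\widehat{\mathcal R}^\star_n(Q_p)\to0 .$$

With bounded second moments, training errors have variance $O(1/n)$ (Appendix A.3), so comparing their expectations loses nothing.

For quantitative statements, write $P^\theta$ for the law of $\theta^\top x$ under $P$, and set

$$\Delta(P,Q)=\sup_{\theta\in\mathcal S_p}W_1(P^\theta,Q^\theta),$$

$$K(P,\varepsilon)=\min\{K:\ \Delta(P,Q)\le\varepsilon\text{ for some $K$-component Gaussian mixture }Q\}.$$

Thus $\Delta$ is the largest error in the population risk of a predictor under a 1-Lipschitz loss of its score. When $Q$ is the moment-matched Gaussian, $\Delta$ measures the error in the central limit theorem assumed in [1, Assumption 4].

## 3 Main results

Let $\mathcal M$ be the set of laws of $b+sG$, where $b\in\mathbb R$ and $s\ge0$ is random and independent of $G$. These are the shifted *Gaussian scale mixtures*. Let $d_{\rm BL}$ be the distance between laws defined by 1-Lipschitz test functions bounded by 1.

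**Assumption A (Tails).** For all unit vectors $\theta$ and all $t>0$, $P(|\theta^\top x|\ge t)\le2e^{-t^2/2L^2}$.

**Assumption B (Hidden directions).** There are $\theta_1,\dots,\theta_p\in\mathcal S_p$ with

$$\sum_{j=1}^p\theta_j\theta_j^\top\preceq I_p\qquad\text{and}\qquad\frac1p\sum_{j=1}^p d_{\rm BL}(P^{\theta_j},\mathcal M)\ge\gamma>0 .$$

Assumption A holds for every centered $L$-Lipschitz function of a standard Gaussian vector. In our examples, $\theta_j$ is the direction in which the $j$-th hidden neuron acts on the output.

### 3.1 From training errors to projections

**Proposition 2.** *Let $P_p$ and $Q_p$ have bounded second moments. The following are equivalent.*

1. *$\Delta(P_p,Q_p)\to0$.*
2. *The expected training errors agree asymptotically for every task.*
3. *They agree asymptotically for the convex tasks $k=\alpha=1$, $\ell(u,y)=|u-y|$, $y=\theta_\star^\top x-b$, $r(\theta)=\lambda\|\theta\|_2^2$, for all $b\in\mathbb R$, $\lambda>0$ and all teachers.*

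The implication from 1 to 2 adapts the method of Montanari and Saeed [6], with a Lindeberg replacement [15] so that neither law has to be Gaussian. By item 3, a mixture that is too small already fails on ridge-penalized least absolute deviations with a noiseless affine teacher.

### 3.2 A linear lower bound

**Theorem 3.** *Let $P$ satisfy Assumption A.*

*(a) For every $K\ge p$ there is a $K$-component Gaussian mixture $Q$ with $\Delta(P,Q)\le CL\sqrt{p/K}$ and $\|\mathbb E_Qxx^\top\|_{\rm op}\le CL^2$, where $C$ is universal.*

*Suppose that $P$ also satisfies Assumption B.*

*(b) Every Gaussian mixture $Q$ with $\Delta(P,Q)\le\gamma/2$ has $\sum_c\rho_c\|\mu_c\|_2\ge\gamma\sqrt p/2$.*

*(c) For every $a>0$ there are $c_0,\varepsilon_0>0$, depending only on $L,\gamma,\eta,a$, such that*

$$K(P,\varepsilon)\ \ge\ \frac{c_0\,p}{\varepsilon^2\log(1/\varepsilon)}\qquad\text{for }p^{-a}\le\varepsilon\le\varepsilon_0 .$$

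*In particular, if $P_p$ satisfies both assumptions with fixed $L$ and $\gamma$, it has a $K_p$-component equivalent if and only if $K_p/p\to\infty$. It has no equivalent with bounded means.*

**Proof sketch —** Covariances alone can only produce scale mixtures. To imitate $p$ hidden directions, the components must therefore have means of norm of order $\sqrt p$.

Two independent samples fall in the same component with probability at least $1/K$, and long means then make them strongly correlated. As in the Welch bound [16], this forces an even moment tensor of $Q$ to have norm at least of order $K^{-1/2}$. All terms in this estimate are nonnegative, so the covariances cannot cancel it.

On the other hand, the difference between the tensors of $Q$ and $P$ is a Hermite coefficient of the difference of their characteristic functions. A gradient bound shows that it has norm $O(\varepsilon\sqrt{\log(1/\varepsilon)/p})$ once a small fraction of the coordinates is discarded. The use of harmonic expansions for such lower bounds goes back to the approximation of zonoids [17]. The full proof is in Appendix A.4.

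### 3.3 Three regimes for the factor generator

The mixtures of [1] have bounded means and covariances. Within that class, a logarithmic number of components is as good as infinitely many.

**Proposition 4.** *Let $P=\int\mathcal N(\mu,\Sigma)\,d\pi(\mu,\Sigma)$, where $\|\mu\|_2\le L$ and $\Sigma\preceq L^2I_p$ on the support of $\pi$. Let $0<\varepsilon\le1/2$. Then accuracy $\Delta\le\varepsilon$ is achieved by a mixture of at most $C_L\varepsilon^{-4}\log p$ Gaussians from that support. If the covariances commute, $C_L\varepsilon^{-2}\log^2(1/\varepsilon)\log p$ of them suffice.*

The next theorem shows that the factor $\log p$ is necessary, and classifies all factor generators.

**Theorem 5 (Trichotomy).** *Let $P_p$ be a factor generator and let $\nu$ be the law of $\sigma(G)$. There are $c_0,C,\varepsilon_0>0$, depending only on $\sigma$ and $\eta$, such that the following holds for $p^{-1/2}\le\varepsilon\le\varepsilon_0$.*

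*(i) If $\nu$ is Gaussian, then $P_p$ is Gaussian.*

*(ii) If $\nu\in\mathcal M$ is not Gaussian, then*

$$\frac{c_0\log p}{\varepsilon^2\log(1/\varepsilon)}\le K(P_p,\varepsilon)\le\frac{C\log^2(1/\varepsilon)\,\log p}{\varepsilon^2}.$$

*A $K_p$-component equivalent exists if and only if $K_p/\log p\to\infty$.*

*(iii) If $\nu\notin\mathcal M$, then*

$$\frac{c_0\,p}{\varepsilon^2\log(1/\varepsilon)}\le K(P_p,\varepsilon)\le\frac{Cp}{\varepsilon^2}.$$

*A $K_p$-component equivalent exists if and only if $K_p/p\to\infty$.*

Case (iii) contains every nonconstant activation that is bounded on one side, such as $\tanh$ and the centered ReLU.

For an example of (ii), let $\sigma$ be the increasing map sending $\mathcal N(0,1)$ to $\nu=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,4)$. It satisfies $|\sigma(u)|\le2|u|$, so the density of $\nu$ at $\sigma(u)$ is at least a quarter of the standard Gaussian density at $u$. Hence $\sigma$ is 4-Lipschitz.

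**Proof sketch —** In case (ii), each of the $p$ neurons must depend on the component index, since otherwise it would be Gaussian. The neurons must also be nearly pairwise independent. We extend Alon's rank bound for perturbed identity matrices [18] to show that both requirements together force $K\gtrsim\log p$, whatever the correlations inside the components. See Appendix A.6.

### 3.4 Random features beyond one layer

For $d=1$ and $\sigma=\tanh$, a single Gaussian is an equivalent [5, 6], and [1, Theorem 6] extends this to mixture inputs. The statement cannot be iterated.

**Theorem 6.** *Consider deep random features of fixed depth $d\ge2$. There are constants $L,\gamma>0$ and sets of weights $\Omega_p$ of probability tending to one such that, for weights in $\Omega_p$:*

*(a) $P_p$ satisfies Assumptions A and B, so all conclusions of Theorem 3 hold.*

*(b) There is a task, chosen independently of the weights, on which the expected training errors of $P_p$ and of its moment-matched Gaussian differ by at least a positive constant for all large $p$. It has $k=1$, $r=0$ and a bounded loss that ignores the labels.*

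**Proof sketch —** The columns of $F_d$ are delocalized, so after rescaling they are admissible predictors. The projection on the $j$-th column is asymptotically a multiple of the $j$-th neuron of the previous layer, plus independent Gaussian noise. Such a law is not a scale mixture. See Appendix A.7.

### 3.5 Refining the clusters

One could instead try to stay within the hypothesis of [1] by cutting the data into smaller clusters. This costs far more.

**Proposition 7.** *Let $P$ be the law of an $L$-Lipschitz function of a standard Gaussian vector. Suppose Assumption B holds with $\mathcal M$ replaced by the smaller set of Gaussian laws. If $P=\sum_{c\le K}\rho_cP_c$ and each $P_c$ is within $\Delta$-distance $\gamma/2$ of some Gaussian, then $K\ge\exp(\gamma^2p/8L^2)$.*

This applies to cases (ii) and (iii) of Theorem 5, and to the networks of Theorem 6.

## 4 Conclusion

The finiteness of the equivalent mixture in [1] does not extend to general Lipschitz generators. For independent non-Gaussian neurons followed by a delocalized rotation, the threshold is $\log p$ or $p$. For $\tanh$ random features it jumps from one component to order $p$ at the second layer.

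Two limitations remain. Our upper and lower bounds differ by powers of $\log(1/\varepsilon)$. Also, the thresholds concern one mixture that serves all tasks, as in [1], and the teacher that exposes a small mixture may depend on that mixture and on the generator. They do not rule out small mixtures designed for a single task.

## Appendix A. Proofs of the main results

### A.1 Notation

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor. For $I\subseteq[p]$, the vector $v_I$ is $v$ with its coordinates outside $I$ set to zero. Constants $C,c_0$ may change from line to line, and never depend on $p$, $K$ or $\varepsilon$.

By homogeneity, $W_1(P^\theta,Q^\theta)\le\Delta(P,Q)\|\theta\|_{\mathcal S}$ for all $\theta\in\mathbb R^p$. Hence

$$D(\theta):=\mathbb E_Qe^{i\theta^\top x}-\mathbb E_Pe^{i\theta^\top x}\qquad\text{satisfies}\qquad|D(\theta)|\le\Delta(P,Q)\,\|\theta\|_{\mathcal S}.\tag{1}$$

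For $g\sim\mathcal N(0,I_p)$, the condition $\eta<1/2$ gives

$$\mathbb E\|g/\sqrt p\|_{\mathcal S}^2\le1+Cp^{2\eta-1}\log p\le C.\tag{2}$$

Assumption A implies $\mathbb E|v^\top x|^m\le C_mL^m\|v\|^m$, with $C_2=4$.

The set $\mathcal M$ is weakly closed. Indeed, if $b_n+s_nG$ converges in law, its medians $b_n$ are bounded. The $s_n$ are then tight, and we can pass to a subsequence. The set of Gaussian laws is also weakly closed.

### A.2 Known results

We use the following facts. Those without another reference are standard; see [20].

**(F1) Gaussian concentration.** If $f$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2\Lambda^2/2}$.

**(F2) Hypercontractivity** [19, Chapter 5]. Let $\Pi_t$ be the projection onto Hermite polynomials of degree $t$ in $g$. For $1<q\le2$ and complex $f\in L^2$,
$$\|\Pi_tf\|_{L^2}\le(q-1)^{-t/2}\|f\|_{L^q}.$$

**(F3) Empirical measures.** Let $P_K$ be the empirical measure of $K$ samples from $P$. By [14, Theorem 1.1],
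$$\mathbb E\sup_{\|\theta\|\le1}W_1(P^\theta,P_K^\theta)\le C\,(\mathbb E\|x\|^3)^{1/3}/\sqrt K.$$
Under Assumption A and for $K\ge p$, also $\mathbb E\|\mathbb E_{P_K}xx^\top\|_{\rm op}\le CL^2$.

**(F4) Symmetrization and contraction.** If $\mathbb Exx^\top\preceq M^2I_p$ and $\varphi$ is 1-Lipschitz, then
$$\mathbb E\sup_{\|v\|\le1}\Big(\frac1n\sum_i\varphi(v^\top x_i)-\mathbb E\varphi(v^\top x)\Big)\le2M\sqrt{p/n}.$$

**(F5) Entropy bounds.** The *entropy at scale $\delta$* of $V\subset\mathbb R^K$ is the logarithm of its $\delta$-covering number in the norm $\|\cdot\|/\sqrt K$. By Sudakov's inequality it is at most $C(\mathbb E\sup_{v\in V}g^\top v)^2/(K\delta^2)$, with $g\sim\mathcal N(0,I_K)$.

Suppose a class of functions bounded by 2 has entropy at most $H(\delta)$ on every sample of size $K$. By Dudley's inequality, for every $\delta_0\in(0,2)$ its expected uniform deviation is at most
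$$C\delta_0+CK^{-1/2}\int_{\delta_0}^2\sqrt{1+H(\delta)}\,d\delta.$$

**(F6) Matrix Gaussian series** [21, Theorem 4.1.1]. For symmetric $p\times p$ matrices with $\|\Sigma_c\|_{\rm op}\le1$, we have $\mathbb E\|\sum_{c\le K}g_c\Sigma_c\|_{\rm op}\le\sqrt{2K\log(2p)}$.

### A.3 Proof of Proposition 2

Write $\omega=(x,\zeta)$, and let $\ell(\Theta;\omega)$ be the loss of $\Theta$ on this sample. Under either law, $\sup_\Theta\mathbb E\ell(\Theta;\omega)^2\le C$.

Replacing one sample by an independent copy $\omega'$ raises the training error by at most $\ell(\hat\Theta;\omega')/n$, where $\hat\Theta$ is a minimizer for the original data. The Efron–Stein inequality therefore gives $\operatorname{Var}\widehat{\mathcal R}^\star_n\le C/n$.

Let $\Gamma=\sup_{\|v\|\le1}\frac1n\sum_i|v^\top x_i|$. By (F4), $\mathbb E\Gamma\le C$. Replacing $x_i$ by $x_i'$ changes $\Gamma$ by at most $\|x_i-x_i'\|/n$, so $\operatorname{Var}\Gamma\le Cp/n$. Hence $\mathbb E\Gamma^2\le C$.

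**1 implies 2.** Let $\mathcal N_\delta$ be a $\delta$-net of $\mathcal S_p^k$ with $\log|\mathcal N_\delta|\le C_\delta\,p$, and set

$$f=-\frac1{n\beta}\log\sum_{\Theta\in\mathcal N_\delta}e^{-n\beta\widehat{\mathcal R}_n(\Theta)}.$$

Then $|f-\widehat{\mathcal R}_n^\star|\le C\delta(1+\Gamma)+C_\delta/(\alpha\beta)$. It is therefore enough to compare $\mathbb Ef$ under the two laws for fixed $\delta$ and $\beta$.

Exchange the samples one at a time. Given the other samples, $f$ equals a constant plus $\psi(\omega_i)/n$, where

$$\psi(\omega)=-\beta^{-1}\log Z(\omega),\qquad Z(\omega)=\big\langle e^{-\beta\ell(\Theta;\omega)}\big\rangle\in(0,1].$$

Here $\langle\cdot\rangle$ is the average under a probability measure on $\mathcal N_\delta$ that does not depend on $\omega_i$. It suffices to show that $(\mathbb E_P-\mathbb E_Q)\psi\to0$ uniformly over all such measures.

By Jensen's inequality, $0\le\psi\le\langle\ell\rangle$. So $\mathbb E\psi^2\le C$, and replacing $\psi$ by $\min(\psi,R)$ costs at most $C/R$. The truncated function is a continuous function of $Z\in[0,1]$, and can be approximated uniformly by polynomials. It remains to treat $Z^s$ for a fixed integer $s$.

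After integrating out $\zeta$, the quantity $Z^s$ is an average over $\Theta_1,\dots,\Theta_s$ of a fixed bounded continuous function of

$$(\Theta_\star^\top x,\Theta_1^\top x,\dots,\Theta_s^\top x)\in\mathbb R^{k(s+1)}.$$

Along any sequence of choices of $\Theta_1,\dots,\Theta_s$, this vector is tight under both laws. By (1), its two characteristic functions differ at $t$ by at most $\Delta\|t\|_1\to0$. The subsequential limits therefore coincide. Since the sequence was arbitrary, the convergence is uniform.

**2 implies 3** trivially.

**3 implies 1.** For these tasks,
$$\widehat{\mathcal R}_n(\theta)\ge\frac1n\sum_i|y_i|-\Gamma\|\theta\|+\lambda\|\theta\|^2,$$
with equality at $\theta=0$. Thus $\mathbb E|y|-C/\lambda\le\mathbb E\widehat{\mathcal R}_n^\star\le\mathbb E|y|$. Taking $\lambda$ large gives

$$(\mathbb E_{P_p}-\mathbb E_{Q_p})\,|\theta_\star^\top x-b|\to0$$

for every $b$ and every sequence of teachers.

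Suppose $W_1(P_p^{\theta_\star},Q_p^{\theta_\star})$ stays above a positive constant along a subsequence. As second moments are bounded, we may assume that both laws converge in $W_1$, to distinct limits. But the function $b\mapsto\int|u-b|\,d\nu(u)$ determines $\nu$, so the limits agree. This is a contradiction. ∎

### A.4 Proof of Theorem 3

**Part (a).** We have $(\mathbb E\|x\|^3)^{1/3}\le CL\sqrt p$. By (F3) and Markov's inequality, some realization of $P_K$ satisfies both bounds. It is a mixture of $K$ Gaussians with zero covariance.

**Part (b).** Removing the means from $Q^\theta$ leaves a law in $\mathcal M$. Hence $d_{\rm BL}(Q^\theta,\mathcal M)\le\sum_c\rho_c\min(|\theta^\top\mu_c|,2)$. Assumption B gives $\frac1p\sum_j|\theta_j^\top v|\le\|v\|/\sqrt p$ for every $v$. By concavity, for every $I\subseteq[p]$,

$$\frac1p\sum_jd_{\rm BL}\big(Q^{(\theta_j)_I},\mathcal M\big)\le\sum_c\rho_c\min\Big(\frac{\|(\mu_c)_I\|}{\sqrt p},2\Big).\tag{3}$$

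For $I=[p]$, the left side is at least $\gamma-\Delta(P,Q)\ge\gamma/2$.

**Part (c).** Let $Q$ have $K$ components and satisfy $\Delta(P,Q)\le\varepsilon$, where $p^{-a}\le\varepsilon\le\min(\gamma/4,1/3)$. Put $\tilde\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$.

**Lemma 8.** *For $\theta\in\mathbb R^p$ and $v\in\mathcal S_p$, we have $|v^\top\nabla D(\theta)|\le C\tilde\varepsilon\,(1+\|\theta\|_{\mathcal S})$.*

*Proof.* We have $v^\top\nabla D(\theta)=i(\mathbb E_Q-\mathbb E_P)[(v^\top x)e^{i\theta^\top x}]$.

Let $h(u)$ be $u$ times a smooth, compactly supported cutoff with values in $[0,1]$ that equals 1 on $[-1,1]$. Then $h(u)=\int\hat h(t)e^{itu}dt$ with $\int(1+|t|)|\hat h(t)|\,dt<\infty$. For $R\ge1$, (1) gives

$$\Big|(\mathbb E_Q-\mathbb E_P)\big[R\,h(v^\top x/R)\,e^{i\theta^\top x}\big]\Big|\le R\int|\hat h(t)|\,|D(\theta+tv/R)|\,dt\le CR\varepsilon(1+\|\theta\|_{\mathcal S}).$$

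The remainder satisfies $|u-Rh(u/R)|\le2(|u|-R/2)_+$. Take $R=C\sqrt{\log(1/\varepsilon)}$ large enough that $\mathbb E_P(|v^\top x|-R/2)_+\le\varepsilon$, which Assumption A allows. This test function is 1-Lipschitz, so its expectation under $Q$ is at most $2\varepsilon$. The remainder thus contributes at most $6\varepsilon$. ∎

Fix an even integer $m\ge4a+2$. Write $\bar x=x/\sqrt p$ and $w(x)=e^{-\|\bar x\|^2/2}$, and define

$$T=(\mathbb E_Q-\mathbb E_P)\big[w(x)\,\bar x^{\otimes m}\big].$$

Let $T_l$ be the slice of $T$ whose first index is $l$.

**Lemma 9.** *$\sum_{l=1}^p\|T_l\|\le C\tilde\varepsilon$.*

*Proof.* Define conjugate exponents by $1/q=1/2+\eta$ and $1/q'=1/2-\eta$. If $\|v\|_{q'}\le p^{-\eta}$, then $\|v\|_\infty\le p^{-\eta}$ and $\|v\|_2\le p^{\eta}\|v\|_{q'}\le1$, so $v\in\mathcal S_p$. Lemma 8 and duality, applied to the real and imaginary parts, give

$$\|\nabla D(\theta)\|_q\le C\tilde\varepsilon\,p^\eta(1+\|\theta\|_{\mathcal S}).$$

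Set $f_l(g)=(\partial_lD)(g/\sqrt p)=i\sqrt p\,(\mathbb E_Q-\mathbb E_P)[\bar x_le^{ig^\top\bar x}]$. By Hölder's inequality and (2),

$$\sum_l\|f_l\|_{L^q}\le p^{1/q'}\big(\mathbb E\|\nabla D(g/\sqrt p)\|_q^q\big)^{1/q}\le C\tilde\varepsilon\sqrt p.\tag{4}$$

Let $H_t(g)$ be the Hermite tensors. They satisfy

$$e^{ig^\top\bar x}=w(x)\sum_{t\ge0}\frac{i^t}{t!}\langle H_t(g),\bar x^{\otimes t}\rangle,\qquad \mathbb E\langle H_t(g),S\rangle^2=t!\,\|S\|^2\ \text{ for symmetric }S.$$

Hence $\|\Pi_{m-1}f_l\|_{L^2}^2=p\,\|T_l\|^2/(m-1)!$. By (F2), $\sqrt p\,\|T_l\|\le C\|f_l\|_{L^q}$. Summing over $l$ and using (4) proves the lemma. ∎

*Step 1: discarding a few coordinates.* Let $\delta=(\gamma/8L)^2$. By Lemma 9 and Markov's inequality, there is $I\subseteq[p]$ with $|I^c|\le\delta p$ and $\|T_l\|\le C\tilde\varepsilon/(\delta p)$ for all $l\in I$. Define

$$T^P=\mathbb E_P[w\,\bar x_I^{\otimes m}],\qquad T^Q=\mathbb E_Q[w\,\bar x_I^{\otimes m}].$$

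Their difference is the restriction of $T$ to $I^m$, so

$$\|T^Q-T^P\|\le\Big(\sum_{l\in I}\|T_l\|^2\Big)^{1/2}\le C\tilde\varepsilon/\sqrt p.\tag{5}$$

*Step 2: the tensor of $P$ is small.* For independent $x,x'\sim P$, Assumption A gives

$$\|T^P\|^2\le\mathbb E\langle\bar x_I,\bar x_I'\rangle^m\le Cp^{-m}\,\mathbb E\|x\|^m\le Cp^{-m/2}.$$

Since $m\ge4a+2$ and $\varepsilon\ge p^{-a}$,

$$\|T^P\|\le C\varepsilon/\sqrt p.\tag{6}$$

*Step 3: the means are long on $I$.* The vectors $(\theta_j)_I$ belong to $\mathcal S_p$, and $\sum_j\|(\theta_j)_{I^c}\|^2\le|I^c|\le\delta p$. Thus

$$\frac1p\sum_jd_{\rm BL}\big(P^{\theta_j},Q^{(\theta_j)_I}\big)\le2L\sqrt\delta+\varepsilon\le\gamma/2.$$

The left side of (3) is therefore at least $\gamma/2$. It follows that the components with $\|(\mu_c)_I\|\ge\gamma\sqrt p/4$ have total weight at least $\gamma/8$.

Next, testing against the absolute value and using (2),

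$$\mathbb E_Q\|\bar x\|=\sqrt{\pi/2}\ \mathbb E_g\mathbb E_Q|g^\top\bar x|\le\mathbb E_P\|\bar x\|+C\varepsilon\le C_1 .$$

Put $B=16C_1/\gamma$, and write $\mathbb E_c$ for expectation under component $c$. The components with $\mathbb E_c\|\bar x\|>B$ have total weight at most $\gamma/16$. Call $c$ *good* if

$$\|(\mu_c)_I\|\ge\gamma\sqrt p/4\qquad\text{and}\qquad\mathbb E_c\|\bar x\|\le B.$$

The good components have total weight at least $\gamma/16$.

*Step 4: the tensor of $Q$ is large.* Let $T^{(c)}=\mathbb E_c[w\,\bar x_I^{\otimes m}]$. Since $m$ is even, for independent $x,x'$ drawn from components $c,c'$,

$$\langle T^{(c)},T^{(c')}\rangle=\mathbb E\big[w(x)w(x')\langle\bar x_I,\bar x'_I\rangle^m\big]\ge0 .$$

Let $c$ be good, and let $u$ be the unit vector along $(\mu_c)_I$. By symmetry of the Gaussian about its mean, $u^\top\bar x\ge\gamma/4$ with probability at least $1/2$. By Markov's inequality, $\|\bar x\|\le4B$ with probability at least $3/4$. Hence

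$$\|T^{(c)}\|\ge\mathbb E_c[w\,(u^\top\bar x)^m]\ge\tfrac14e^{-8B^2}(\gamma/4)^m=:c_1 .$$

Dropping the nonnegative cross terms and applying Cauchy–Schwarz,

$$\|T^Q\|^2\ge c_1^2\sum_{c\text{ good}}\rho_c^2\ge\frac{c_1^2(\gamma/16)^2}{K}.$$

Together with (5) and (6), this gives $K^{-1/2}\le C\tilde\varepsilon/\sqrt p$, which is (c).

**The threshold.** If $K_p/p\to\infty$, part (a) and Proposition 2 provide an equivalent. Conversely, any equivalent has $\Delta(P_p,Q_p)\to0$ by Proposition 2. Part (c) then gives
$$\liminf_{p\to\infty}\frac{K_p}{p}\ge\frac{c_0}{\varepsilon^2\log(1/\varepsilon)}$$
for every small $\varepsilon$, so $K_p/p\to\infty$. Part (b) excludes bounded means. ∎

### A.5 Proof of Proposition 4

By scaling, take $L=1$. Draw $(\mu_c,\Sigma_c)_{c\le K}$ independently from $\pi$, and let $Q$ be their uniform mixture. Then $\Delta(P,Q)$ is at most the uniform deviation of the class

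$$(\mu,\Sigma)\mapsto f_\varphi\big(\theta^\top\mu,\sqrt{\theta^\top\Sigma\theta}\big),\qquad f_\varphi(b,s)=\mathbb E\varphi(b+sG)-\varphi(0),$$

where $\|\theta\|\le1$ and $\varphi$ is 1-Lipschitz.

On $[-1,1]\times[0,1]$, the functions $f_\varphi$ are bounded by 2 and 1-Lipschitz in each variable. Their entropy in the supremum norm is therefore at most $C/\delta^2$. It remains to cover their two arguments.

- The vectors $(\theta^\top\mu_c)_c$ have entropy at most $C/\delta^2$, by Sudakov's inequality and $\mathbb E\|\sum_cg_c\mu_c\|\le\sqrt K$.
- The vectors $(\theta^\top\Sigma_c\theta)_c$ have entropy at most $C\delta^{-4}\log p$ at scale $\delta^2$, by Sudakov's inequality and (F6). Since $(\sqrt u-\sqrt v)^2\le|u-v|$, their square roots obey the same bound at scale $\delta$.

Dudley's inequality gives $\mathbb E\Delta\le C\delta_0+C\delta_0^{-1}\sqrt{\log p/K}$. Taking $\delta_0$ to be a small multiple of $\varepsilon$ proves the first claim.

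For commuting covariances we use Maurey's empirical method. In a common eigenbasis,
$$\theta^\top\Sigma_c\theta=\sum_j\theta_j^2\lambda_{cj}=:V_c,\qquad\lambda_{cj}\in[0,1].$$
Draw $N$ independent indices $J_1,\dots,J_N$, each equal to $j$ with probability $\theta_j^2$ and to $0$ with the remaining probability. Put $\lambda_{c0}=0$ and $\hat V_c=\frac1N\sum_t\lambda_{cJ_t}$.

Then $\mathbb E\hat V_c=V_c$ and $\operatorname{Var}\hat V_c\le V_c/N$. If $V_c>0$, this gives
$$\mathbb E\big(\hat V_c^{1/2}-V_c^{1/2}\big)^2\le\operatorname{Var}(\hat V_c)/V_c\le1/N,$$
and if $V_c=0$ the left side vanishes. So one of the $(p+1)^N$ index tuples approximates $(V_c^{1/2})_c$ within $N^{-1/2}$.

The entropy is thus at most $C\delta^{-2}\log p$. Dudley's inequality gives $\mathbb E\Delta\le C\delta_0+C\log(2/\delta_0)\sqrt{\log p/K}$, which proves the second claim. ∎

### A.6 Proof of Theorem 5

Let $u_1,\dots,u_p\in\mathcal S_p$ be the columns of $U$. Under $P=P_p$, the variables $u_j^\top x$ are i.i.d. with law $\nu$. By (F1), Assumption A holds with $L=\operatorname{Lip}(\sigma)$.

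Case (i) is immediate. In case (iii), $\gamma=d_{\rm BL}(\nu,\mathcal M)$ is positive because $\mathcal M$ is closed. Assumption B holds with $\theta_j=u_j$, and Theorem 3 applies.

In case (ii), $\nu$ is centered, so it is the law of $sG$ with $s$ nonconstant. The tail bound forces $s\le L$ almost surely. Thus $P$ is a mixture of the laws $\mathcal N(0,U\operatorname{diag}(s_j^2)U^\top)$, and Proposition 4 gives the upper bound.

For the lower bound, let $Q$ have $K$ components and satisfy $\Delta(P,Q)\le\varepsilon$, where $p^{-1/2}\le\varepsilon\le1/8$. Under $Q$, set $Z_j=e^{iu_j^\top x}$. Let $M$ be the Hermitian covariance matrix of $(Z_j)_j$, and let $A$ be that of $(\mathbb E[Z_j\mid c])_j$.

By the law of total covariance, $0\preceq A\preceq M$. Also, $A$ is the Gram matrix of $p$ vectors in $\mathbb C^K$. The $Z_j$ are independent under $P$, so (1) gives

$$M_{jj}\le1,\qquad|M_{jl}|\le4\varepsilon\quad(j\ne l).$$

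*The diagonal of $A$.* Let $\chi(t)=\mathbb Ee^{-s^2t^2/2}$ be the characteristic function of $\nu$. By the strict Jensen inequality, $\kappa=\chi(2)-\chi(1)^4>0$.

Fix $j$ and write $a_c=\mathbb E[Z_j\mid c]$. Each component is Gaussian, so $|\mathbb E[Z_j^2\mid c]|=|a_c|^4$. Using (1) twice,

$$\chi(2)-2\varepsilon\le\sum_c\rho_c|a_c|^4\le|\mathbb E_QZ_j|^4+4\sqrt{A_{jj}}\le\chi(1)^4+4\varepsilon+4\sqrt{A_{jj}}.$$

For $\varepsilon\le\kappa/12$, this gives $A_{jj}\ge b:=(\kappa/8)^2$.

*Entrywise powers.* Following [18], take
$$t=\Big\lfloor\frac{\log p}{2\log(1/(4\varepsilon))}\Big\rfloor\ge1,$$
so that $(4\varepsilon)^{2t}\ge1/p$. By the Schur product theorem, the entrywise powers satisfy $0\preceq A^{\circ t}\preceq M^{\circ t}$. Therefore

$$\|A^{\circ t}\|_F^2\le\|M^{\circ t}\|_F^2\le2p^2(4\varepsilon)^{2t},\qquad\operatorname{tr}A^{\circ t}\ge p\,b^t .$$

The matrix $A^{\circ t}$ is a Gram matrix of symmetric tensors of order $t$ over $\mathbb C^K$. Hence

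$$\Big(\frac{e(K+t)}t\Big)^t\ge\binom{K+t-1}{t}\ge\operatorname{rank}A^{\circ t}\ge\frac{(\operatorname{tr}A^{\circ t})^2}{\|A^{\circ t}\|_F^2}\ge\frac12\Big(\frac b{4\varepsilon}\Big)^{2t}.$$

It follows that $K/t+1\ge b^2/(32e\varepsilon^2)$. For small $\varepsilon_0$ this gives $K\ge c_0t/\varepsilon^2$. Since $t\ge\log p/(4\log(1/\varepsilon))$, the lower bound is proved.

The threshold follows from Proposition 2, as in Appendix A.4. For sufficiency, let $\varepsilon$ tend to zero slowly; the mixtures constructed above satisfy $\mathbb Exx^\top\preceq L^2I_p$. ∎

### A.7 Proof of Theorem 6

With probability tending to one, $\|F_t\|_{\rm op}\le3$ for all $t\le d$, and all entries of $F_d$ are at most $p^{-\eta}$ in absolute value. On this event the network is odd and $L$-Lipschitz with $L=(3\operatorname{Lip}\sigma)^d$, so Assumption A holds. The vectors $\theta_j=F_de_j/3$ lie in $\mathcal S_p$ and satisfy $\sum_j\theta_j\theta_j^\top\preceq I_p$.

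*The projections.* We use the two-sample argument of Diaconis and Freedman [22]. Feed independent inputs $z,z'$ through the same random network. Define $v_0=1$ and $v_t=\mathbb E\sigma(\sqrt{v_{t-1}}\,G)^2>0$.

Given one layer, the coordinate pairs of the next are i.i.d. By induction, the law of large numbers and the oddness of $\sigma$, the Gram matrix of the two outputs of layer $t$, divided by $p$, tends to $v_tI_2$ in probability. Let $h,h'$ be the outputs of layer $d-1$. Then $(h_1,h_1')$ converges in law to two independent copies of $\sigma(\sqrt{v_{d-2}}\,G)$.

Now condition on $h,h'$, and let $x,x'$ be the final outputs. We have

$$3\,(\theta_1^\top x,\ \theta_1^\top x')=\frac1{\sqrt p}\sum_{l=1}^p\xi_l\,\big(\sigma(a_l),\sigma(a'_l)\big),$$

where $(\xi_l,a_l,a_l')=\big(\sqrt p\,(F_d)_{l1},(F_dh)_l,(F_dh')_l\big)$. These triples are i.i.d. centered Gaussian vectors with $\operatorname{Cov}(\xi_l,a_l)=h_1/\sqrt p$. Their covariance matrix tends to $\operatorname{diag}(1,v_{d-1},v_{d-1})$ in probability.

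By Gaussian regression, the conditional mean of the first coordinate of the sum is $h_1\,\beta(\|h\|^2/p)$, where
$$\beta(v)=\mathbb E[G\sigma(\sqrt v\,G)]/\sqrt v$$
is continuous and positive on $(0,\infty)$. The same holds for the second coordinate, with $h'$. The conditional covariance of the sum tends to $v_dI_2$, and the summands have bounded third moments.

By Lyapunov's central limit theorem, $(\theta_1^\top x,\theta_1^\top x')$ converges in law to two independent copies of

$$Y=\tfrac13\Big(\beta(v_{d-1})\,\sigma(\sqrt{v_{d-2}}\,G)+\sqrt{v_d}\,G'\Big),$$

where $G,G'$ are independent. Expanding the square then shows that
$$\mathbb E\Big(\int\varphi\,dP^{\theta_1}-\mathbb E\varphi(Y)\Big)^2\to0$$
for every bounded continuous $\varphi$, the outer expectation being over the weights. Hence $\mathbb E\,d_{\rm BL}(P^{\theta_1},\operatorname{law}Y)\to0$.

All indices $j$ play the same role. By Markov's inequality there is a sequence $\delta_p\to0$ such that, with probability tending to one,

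$$\frac1p\sum_jd_{\rm BL}(P^{\theta_j},\operatorname{law}Y)\le\delta_p.\tag{7}$$

For large $p$, let $\Omega_p$ be the intersection of this event with the first one.

*Part (a).* Write $Y=B+\sqrt v\,G'$, where $B$ is bounded, symmetric and nonconstant. Suppose that $\operatorname{law}Y\in\mathcal M$. Since $Y$ is centered, it has the law of some $sG$, and so
$$\mathbb Ee^{itB}=\mathbb Ee^{-(s^2-v)t^2/2}.$$
The left side is bounded in $t$, which forces $s^2\ge v$ almost surely. Then $B$ has the law of $\sqrt{s^2-v}\,G$, so it is either zero or unbounded. This is a contradiction.

Thus $\gamma=\frac12d_{\rm BL}(\operatorname{law}Y,\mathcal M)>0$, and (7) gives Assumption B.

*Part (b).* The laws of the variables $sG$ form a convex set whose weak closure does not contain $\operatorname{law}Y$. By the Hahn–Banach theorem, there are a bounded Lipschitz function $\ell\ge0$ and $\kappa>0$ with
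$$\mathbb E\ell(Y)\le\ell_0-\kappa,\qquad\ell_0=\inf_{s\ge0}\mathbb E\ell(sG).$$

Use $\ell(\theta^\top x)$ as the loss. By (7), $\mathbb E\widehat{\mathcal R}_n^\star(P_p)\le\ell_0-\kappa+o(1)$. The moment-matched Gaussian is centered, with covariance at most $4L^2I_p$. By (F4), its expected training error is at least $\ell_0-4L\operatorname{Lip}(\ell)/\sqrt\alpha$. A large fixed $\alpha$ gives the claim. ∎

### A.8 Proof of Proposition 7

Choose $c$ with $\rho_c\ge1/K$. By the triangle inequality, $\frac1p\sum_jd_{\rm BL}(P_c^{\theta_j},P^{\theta_j})\ge\gamma/2$. So there are 1-Lipschitz functions $\varphi_j$ such that

$$\Phi(x)=\frac1p\sum_j\varphi_j(\theta_j^\top x)\qquad\text{satisfies}\qquad\mathbb E_{P_c}\Phi-\mathbb E_P\Phi\ge\gamma/2 .$$

Since $\sum_j\theta_j\theta_j^\top\preceq I_p$, the function $\Phi$ is $p^{-1/2}$-Lipschitz. By Jensen's inequality and (F1), for every $t>0$,

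$$\rho_c\,e^{t\gamma/2}\le\mathbb E_Pe^{t(\Phi-\mathbb E_P\Phi)}\le e^{t^2L^2/2p}.$$

Taking $t=\gamma p/2L^2$ gives $1/K\le\rho_c\le e^{-\gamma^2p/8L^2}$. ∎
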